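# Identification of Exposure-Induced Subtype Switching under Unmeasured Common Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

An exposure may raise the risk of a disease subtype by creating new cases, or by changing the subtype of cases that would have occurred anyway. The subtype-free average causal effect (SF-ACE) separates these mechanisms, but computing it has required either excluding subtype switching or supplying its probability as a sensitivity parameter. We show that switching can be learned from cohort data. In our model, a binary exposure shifts the latent score of each of two or more competing pathways by a constant. The covariate effects and the joint distribution of the unmeasured causes are unspecified, and no covariate is excluded from any pathway. Under a rank condition, the observed risks determine the shifts up to a common scale. With two subtypes, or with distinct shifts, they also determine the joint distribution of the potential outcomes. Given enough covariate variation, the rank condition holds for every multinomial regression with unmeasured common causes satisfying an exponential moment condition. We also construct root-$n$ consistent estimators by convex optimization. As a consequence, within this model, a correctly specified multinomial regression has a causal interpretation and yields the switching probabilities in closed form.

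## 1 Introduction

A diagnosis such as colorectal cancer (CRC) covers several molecular subtypes, and a risk factor need not act on all of them alike. Smoking, for instance, is more strongly associated with tumors showing high microsatellite instability (MSI-high) than with other tumors. Such a contrast is hard to read causally. Subtypes of one disease share unmeasured causes (Nevo et al., 2021), and an exposure may change the subtype of a case without changing whether the case occurs.

Sasson et al. (2022) named the latter mechanism *exposure-induced subtype switching* and introduced the SF-ACE to remove its influence. They identified the SF-ACE under a monotonicity assumption that forbids switching. Otherwise, they treated the switching probabilities as sensitivity parameters. Their substantive conclusion depended on these parameters. Heterogeneity in the effect of smoking was not significant without switching, and became significant if at least 4% of non-MSI-high cases switch. This leaves the question of whether data can reveal how much switching there is.

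We give a positive answer in a model that keeps the additive latent structure of multinomial regression and drops its distributional and linearity assumptions. Without covariates, the model allows every interior value of the switching probability in the main sensitivity analysis of Sasson et al. The value is determined by how the exposed risks vary with the unexposed risks across covariate strata. There are three main results.

1. A rank condition identifies the relative effects of the exposure on the pathways and the joint distribution of the potential outcomes (Theorem 1). No event times, instruments or subtype-specific covariates are needed.
2. The condition has no exceptional distributions among multinomial regressions with unmeasured common causes that have exponential moments (Theorem 2). The rival models being ruled out need not belong to this family.
3. The relative effects and, for two subtypes, the standardized switching probabilities and SF-ACEs can be estimated at rate $n^{-1/2}$, with the link and the covariate effects unknown (Theorem 3).

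The argument needs at least two subtypes. The Jacobian of the link is then a symmetric matrix. Two models that fit the same data differ by a change of scores, and the derivative of this change is the same at an unexposed score and at its exposed counterpart. One matrix must therefore be self-adjoint for several inner products, which forces it to be a scalar.

Section 2 fixes notation and Section 3 describes earlier work. Section 4 contains the main results, and Section 5 applies them to the regression models used in practice. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Preliminaries

Let $A\in\{0,1\}$ be the exposure and $X$ the measured covariates. The potential outcome $Y(a)$ equals $0$ for no disease and $k$ for subtype $k\in\{1,\dots,K\}$, where $K\ge2$. We observe i.i.d. copies of $(X,A,Y)$, with $Y=Y(A)$ and $0<\Pr(A=1\mid X)<1$. Write $\pi_k(a,x)=\Pr(Y=k\mid A=a,X=x)$ and $\pi=(\pi_1,\dots,\pi_K)$.

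Our target is the table
$$q_{jk}(x)=\Pr\{Y(0)=j,\ Y(1)=k\mid X=x\},\qquad q_{jk}=\mathbb E\,q_{jk}(X).$$
The SF-ACE for subtype $k$ is the effect among people whose two potential outcomes both lie in $\{0,k\}$. On the difference and risk ratio scales,
$$\text{SF-ACE}^{(k)}_D=\frac{q_{0k}-q_{k0}}{q_{00}+q_{0k}+q_{k0}+q_{kk}},\qquad \text{SF-ACE}^{(k)}_{RR}=\frac{q_{0k}+q_{kk}}{q_{k0}+q_{kk}}.\tag{1}$$
For $K=2$, the switching probabilities are $\lambda_1=q_{12}/\Pr\{Y(0)=1\}$ and $\lambda_2=q_{21}/\Pr\{Y(0)=2\}$. Their versions given $X=x$ are denoted $\lambda_k(x)$. In the terminology of Sasson et al., *D-Monotonicity* for subtype $k$ means $q_{k0}=0$, and *S-Monotonicity* adds $\lambda_k=0$.

## 3 Review of existing approaches

### 3.1 Joint distributions of potential outcomes

Most identification results set cells of the table to zero. Hashimoto et al. (2026) study several such restrictions, and Koch and Imai (2026) characterize those that identify the table. Their Example 2 shows that an upper triangular $3\times3$ table is not identified. This is the case of D-Monotonicity with switching in one direction, so support restrictions alone cannot settle our question.

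Other approaches use variation between subpopulations. Wu and Mao (2025) assume that the distribution of $Y(1)$ given $Y(0)$ is shared across trials. Braun et al. (2026) use covariate heterogeneity when the outcome is an invertible function of a latent variable. In our model, the transition probabilities vary with $X$ and the outcome does not reveal the latent variable. Oberst and Sontag (2019) obtain categorical counterfactuals by postulating independent Gumbel noise, whereas we leave the noise distribution unknown.

### 3.2 Latent models for competing outcomes

Separable effects distinguish the pathways of competing events, but their standard identification excludes unmeasured common causes (Stensrud et al., 2022). Identification results for dependent competing risks use event times, together with either continuous covariates and limits at time zero (Heckman and Honoré, 1989; Abbring and van den Berg, 2003) or exclusion restrictions (Shih et al., 2026).

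Our model is known in econometrics as the additive random utility model (McFadden, 1981). Its nonparametric identification usually relies on continuous regressors that each affect one alternative only (Matzkin, 1993; Lewbel, 2000; Allen and Rehbeck, 2019). Such regressors are hard to justify here, because which risk factors affect which subtypes is the question under study.

Two of these econometric arguments are closest to ours. Allen and Rehbeck (2019) exploit the symmetry of the Jacobian, with alternative-specific regressors. Berry and Haile (2024) dispense with such regressors by comparing markets whose indices differ by translations. They use a continuum of translations, and they fix an invertible linear transformation of the index by normalization. That transformation can reverse a comparison between two pathways. We combine symmetry with a single translation, which reduces the ambiguity to a location and one scale factor. The matching of a binary regressor with a covariate shift also appears in Vytlacil and Yildiz (2007).

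## 4 Subtype switching in the additive pathway model

Score vectors lie in $\mathbb R^K$ and are given a zeroth coordinate equal to $0$.

**Assumption 1 (Additive pathways).** There are a vector $\beta\in\mathbb R^K$, a measurable function $\gamma$, and a random vector $\varepsilon$ independent of $(X,A)$, such that
$$Y(a)=\arg\max_{0\le k\le K}\{\gamma_k(X)+a\beta_k+\varepsilon_k\}.\tag{2}$$

Let $P_k(v)$ be the probability that $k$ maximizes $v_k+\varepsilon_k$. We call $P=(P_1,\dots,P_K)$ the *link*, so that $\pi(a,x)=P(\gamma(x)+a\beta)$.

**Assumption 2 (Regularity).** The vector $\varepsilon$ has a density, and $P$ is continuously differentiable on $\mathbb R^K$ with nonsingular Jacobian $H$.

A *model* is any specification satisfying both assumptions. Two models are *equivalent* if they give the same $\pi(0,X)$ and $\pi(1,X)$ almost surely. A tilde marks the second model, and $S$ denotes the support of $\gamma(X)$. We assume $\beta\ne0$, which holds exactly when the exposure changes the observed risks.

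It is classical that $P=\nabla G$ for a convex function $G$, and that $P$ maps $\mathbb R^K$ bijectively onto the open probability simplex (McFadden, 1981; Hotz and Miller, 1993). In particular, $H$ is symmetric and positive definite.

Let $e_1,\dots,e_K$ be the unit vectors and $e_0=-\sum_{k\ge1}e_k$. Adding $te_k$ to a score vector raises state $k$ by $t$ relative to the other states. For $j\ne k$, put $w_{jk}=-e_j^THe_k\ge0$. The *path* of $v$ is
$$v(z)=v+\sum_{k=0}^K(\beta_k-z)^+e_k,\qquad \min_k\beta_k\le z\le\max_k\beta_k .$$
It is a polygonal line joining $v$ to $v+\beta$. With $v=\gamma(x)$,
$$q_{jj}(x)=P_j(v(\beta_j)),\qquad q_{jk}(x)=\int_{\beta_j}^{\beta_k}w_{jk}(v(z))\,dz\quad\text{if }\beta_j<\beta_k,\tag{3}$$
and the remaining cells vanish. Formula (3) is due to de Palma and Kilani (2011), and Section A.1 gives a short proof. The difficulty is that $P$, $\gamma$ and $\beta$ are all unknown.

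### 4.1 Interpretation of the model

Suppose pathway $k$ would produce disease at time $\exp\{-\gamma_k(X)-a\beta_k-\varepsilon_k\}$, and follow-up ends at time $1$. Then (2) records the first pathway to finish, if any finishes in time. Thus $\beta_k$ measures how much the exposure accelerates pathway $k$, and $\beta_1\ne\beta_2$ expresses causal heterogeneity within one population. Unmeasured common causes appear as dependence among the $\varepsilon_k$.

Nonnegative shifts imply D-Monotonicity. Switching occurs toward the subtype with the larger shift. When $w_{12}>0$, S-Monotonicity for both subtypes therefore forces $\beta_1=\beta_2$.

The absence of interaction between $a$ and $X$ is essential, because every link fits the data if $\beta$ may depend on $X$. Sufficient covariate variation is also needed, as the next proposition shows.

**Proposition 1.** *Let $K=2$ and $0<\beta_1<\beta_2$.*

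*(a) Without covariates, every probability table that is positive on and above the diagonal, and zero below it, is generated by a model with this $\beta$.*

*In (b) and (c), suppose that $\varepsilon$ has a continuous positive density and that $P$ is $C^2$.*

*(b) If $S$ is compact and disjoint from $S+\beta$, every vector sufficiently close to $\beta$ is the shift of an equivalent model.*

*(c) If $v\in S$ and $v+(\beta_2-\beta_1)e_2\notin S\cup(S+\beta)$, some equivalent model has a different $q_{12}(x)$ whenever $\gamma(x)$ is near $v$.*

### 4.2 Identifiability

A *chain* is a finite or infinite run of consecutive points $v+m\beta$, $m\in\mathbb Z$, in which every point that has a successor belongs to $S$. Each step of a chain joins the unexposed and exposed scores of one covariate stratum. Define
$$L=\{y\in\mathbb R^K:\ y_j=y_k\text{ whenever }\beta_j=\beta_k,\ 0\le j,k\le K\}.$$
We call the shifts *distinct* if $0,\beta_1,\dots,\beta_K$ are all different. In that case $L=\mathbb R^K$.

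A point is *rigid* if it lies on a chain with the following property: whenever $H(u)M$ is symmetric at every point $u$ of the chain, there is a scalar $c$ with $My=cy$ for all $y\in L$.

**Theorem 1.** *Let $\Omega$ be a convex open set in which the rigid points are dense, and suppose that $v,v+\beta\in\Omega$ for some $v\in S$. Every equivalent model has the following properties.*

*(a) $\tilde\beta=c\beta$ for some $c>0$.*

*(b) Suppose at most one value is repeated among $0,\beta_1,\dots,\beta_K$, as is always true for $K=2$. Then $\tilde q_{jk}(x)=q_{jk}(x)$ for all $j,k$ and almost every $x$ such that the path of $\gamma(x)$ lies in $\Omega$.*

*(c) If the shifts are distinct, there is a vector $\mu$ such that $\tilde P(cu+\mu)=P(u)$ on $\Omega$, and $\tilde\gamma(X)=c\gamma(X)+\mu$ almost surely on $\{\gamma(X)\in\Omega\}$.*

The scale $c$ cannot be identified, since multiplying all scores by a positive constant leaves (2) unchanged. Part (b) gives the switching probabilities and, through (1), the SF-ACEs. Part (c) gives the risks $P(\gamma(x)+\beta_ke_k)$ under an exposure acting on pathway $k$ alone, when this point and $\gamma(x)$ lie in $\Omega$. These are the risks compared by separable effects.

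Rigidity can be verified from the observed risks. The model implies $\pi(1,X)=\Phi(\pi(0,X))$, where $\Phi(p)=P(P^{-1}(p)+\beta)$. Suppose $p=P(v)$ is interior to the supports of both $\pi(0,X)$ and $\pi(1,X)$. Then the data determine the two Jacobians
$$D\Phi(p)=H(v+\beta)H(v)^{-1},\qquad D(\Phi^{-1})(p)=H(v-\beta)H(v)^{-1}.$$
The point $v$ is rigid if these matrices have no common invariant subspace other than $\{0\}$ and $\mathbb R^K$. For $K=2$, it suffices that they do not commute (Section A.3). The condition can fail: with constant risk differences, both matrices are the identity.

### 4.3 Multinomial regression with unmeasured common causes

Let $\sigma_k(v)=e^{v_k}/\sum_{j=0}^Ke^{v_j}$, and consider links of the form
$$P_k(v)=\mathbb E\,\sigma_k(v+U),\qquad \mathbb E\,e^{U_j-U_k}<\infty\quad(0\le j,k\le K).\tag{4}$$
They arise from (2) with $\varepsilon_k=U_k+\eta_k-\eta_0$, where the $\eta_k$ are i.i.d. standard Gumbel variables independent of $U$. The vector $U$ may have any dependence structure and may be degenerate. The family includes the risk model simulated by Sasson et al.

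**Theorem 2.** *Let $P$ be any link of the form (4), with any $K\ge2$ and $\beta\ne0$.*

*(a) Every point on a chain that is infinite in both directions is rigid.*

*(b) Outside a Lebesgue null set, every point on a chain of at least $K(K+1)/2$ points is rigid.*

*(c) If the shifts are distinct, three points suffice in (b), whatever the value of $K$.*

**Corollary 1.** *Suppose the observed risks have a representation with link (4). The conclusions of Theorem 1 hold in each of the following cases.*

*(i) For every equivalent model, with $\Omega=\mathbb R^K$, if $S=\mathbb R^K$.*

*(ii) For every equivalent model with a real analytic link, with $\Omega=\mathbb R^K$, if $S$ has an interior point.*

*(iii) For every equivalent model, if $K=2$ or the shifts are distinct, with $\Omega$ any convex open set such that $\Omega\cup(\Omega-\beta)\subset S$ and $\Omega\cap(\Omega-\beta)\ne\emptyset$.*

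For two subtypes, cases (i) and (ii) identify the population values of $\lambda_1$, $\lambda_2$ and both SF-ACEs. The rival models in (ii) include all probit models and all mixtures of multinomial regressions, with no moment condition. For linear $\gamma$, its support condition asks for $K$ covariates that vary over an open set and have a nonsingular coefficient matrix. Case (iii) uses only a bounded covariate range and involves no extrapolation.

### 4.4 Estimation

We now require smoothness and a rank condition that holds at every point of $\Omega$.

**Assumption 3.**

(i) $X$ has a density on $\mathcal X=(0,1)^s$ that is bounded above and away from zero, and $\Pr(A=1\mid X)$ is bounded away from $0$ and $1$.

(ii) $P$ is $C^\infty$, $\gamma$ is $C^\infty$ on the closed cube, and $D\gamma$ has rank $K$ everywhere. Also $\beta_K>0$, and the scale is fixed by $\beta_K=1$.

(iii) There are an integer $N\ge1$ and a convex open set $\Omega$ meeting $\Omega-\beta$, with $\Omega+m\beta\subset\gamma(\mathcal X)$ for $-N\le m<N$. At each $v\in\Omega$, only scalar matrices $M$ make $H(v+m\beta)M$ symmetric for all $|m|\le N$.

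For a link (4) with distinct shifts, Theorem 2(a) and compactness give the rank condition in (iii) on any bounded $\Omega$, once $N$ is large enough.

Let $G^*$ be the convex conjugate of $G$, so that $\nabla G^*=P^{-1}$. The model states that
$$\nabla G^*(\pi(1,x))-\nabla G^*(\pi(0,x))=\beta .$$
This equation is linear in $(G^*,\beta)$, and $\gamma$ has dropped out. We solve it in two stages.

First, divide $\mathcal X$ into cubes of side $1/\lceil n^{1/(2s)}\rceil$. Within each cube and exposure group, regress the subtype indicators on polynomials of degree at most $s-1$. Call the result $\hat\pi$.

Second, fix a compact convex subset $Q$ of the open simplex whose interior contains the closures of the ranges of $\pi(0,\cdot)$ and $\pi(1,\cdot)$. Let
$$\mathcal H=\{h:\ \|h\|_{C^{s+4}(Q)}\le\Lambda,\ D^2h\succeq\Lambda^{-1}I\},$$
with $\Lambda$ fixed and large enough that $G^*\in\mathcal H$. Define $\|f\|_*=\sup\int f\cdot\phi\,dx$, with the supremum over $\phi\in C_c^s(\mathcal X;\mathbb R^K)$ satisfying $\|\phi\|_{C^s}\le1$. Let $(\hat h,\hat\beta)$ solve, to within $1/n$, the convex program
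$$\min_{h\in\mathcal H,\ b\in\mathbb R^K,\ b_K=1}\ \big\|\nabla h(\hat\pi(1,\cdot))-\nabla h(\hat\pi(0,\cdot))-b\big\|_* .\tag{5}$$

To estimate the table, choose a standard population with density $\chi\in C_c^\infty(\mathcal X)$, such that the path of $\gamma(x)$ lies in $\Omega$ on the support of $\chi$. The target is $q^\chi_{jk}=\int\chi(x)q_{jk}(x)\,dx$. Put $\hat P(y)=\arg\max_{p\in Q}\{p\cdot y-\hat h(p)\}$ and $\hat P_0=1-\sum_{k\ge1}\hat P_k$. Following (3), set
$$\hat q^\chi_{jj}=\int\chi(x)\,\hat P_j\Big(\nabla\hat h(\hat\pi(0,x))+\sum_{k=0}^K(\hat\beta_k-\hat\beta_j)^+e_k\Big)dx .$$
The margins of the table are estimated by $\int\chi\,\hat\pi(a,\cdot)$.

For $K=2$, the margins and the diagonal determine the rest. Let $o_j$ and $\iota_j$ be the off-diagonal sums of row $j$ and column $j$. Then
$$q_{01}-q_{12}=o_0-\iota_2,\qquad q_{12}-q_{20}=o_1-\iota_0,\qquad\min(q_{01},q_{12},q_{20})=0,\tag{6}$$
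where the last equality follows from (3). The row sums give the other three cells. We apply these equations to the estimates.

**Theorem 3.** *Under Assumptions 1–3, $\hat\beta-\beta=O_p(n^{-1/2})$ and $\hat q^\chi_{jj}-q^\chi_{jj}=O_p(n^{-1/2})$ for every $j$. If $K=2$, the same rate holds for the whole table $q^\chi$, and for the switching probabilities and SF-ACEs computed from it.*

## 5 Implications for regression analyses of subtypes

Two kinds of regression are used for subtypes. One is multinomial regression. The other models each subtype separately against all remaining outcomes (Sun et al., 2017). When either describes the observed risks exactly, it determines the amount of switching.

**Proposition 2.** *Let $K=2$.*

*(a) Suppose the observed risks follow a multinomial regression, that is, (4) with $U=0$, with exposure coefficients $0\le b_1\le b_2$ and $b_2>0$. Put $\rho=e^{b_2-b_1}$. In every equivalent model covered by Corollary 1, the shift is a positive multiple of $(b_1,b_2)$, and*
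$$\lambda_2(x)=0,\qquad\lambda_1(x)=\frac{(\rho-1)\,\pi_2(0,x)}{1+(\rho-1)\,\pi_2(0,x)}\tag{7}$$
*for almost every $x$ whose path lies in $\Omega$.*

*(b) Suppose the shifts are nonnegative and $\Phi(p)=(\Phi_1(p_1),\Phi_2(p_2))$ on an open subset $O$ of the support of $\pi(0,X)$. Suppose also that $\Phi_1'(p_1)\ne\Phi_2'(p_2)$ on a dense subset of $O$. Then $\lambda_1(x)=\lambda_2(x)=0$ whenever the closed rectangle with corners $\pi(0,x)$ and $\pi(1,x)$ lies in $O$.*

In case (a), the usual null hypothesis $b_1=b_2$ is equivalent to equal effects on the two pathways, whatever unmeasured common causes are present. Case (b) covers the separate logistic regressions of Sun et al., and also constant but unequal risk ratios. In those cases S-Monotonicity follows from the model and the observed risks.

For smoking and CRC, Sasson et al. report odds ratios of 1.19 for non-MSI-high and 1.39 for MSI-high disease, so $\rho\approx1.17$. Their estimates imply an unexposed MSI-high risk of about 83 per 100,000. At this risk, (7) gives $\lambda_1\approx1.4\times10^{-4}$. To reach their significance threshold of 0.04, some covariate stratum would need an unexposed MSI-high risk of about 25%.

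This calculation is illustrative. It uses published estimates, treats the fitted regression as exact, and takes the conditions of Corollary 1 for granted. The 61 observed MSI-high cases are too few to check those conditions.

## 6 Discussion

In the additive pathway model, subtype switching and the relative effects on pathways are estimable despite unmeasured common causes. This is consistent with the non-identification found by Sasson et al., who did not assume (2). The identification of the table relies on the same $\varepsilon$ operating under both exposure levels, which cannot be tested. Parts (a) and (c) of Theorem 1 need only that $\varepsilon$ has the same distribution under both levels. Other parts of the model are testable: $\pi(1,X)$ must be a function of $\pi(0,X)$, and the Jacobian of that function must have positive real eigenvalues.

The constants in Theorem 3 depend on how close the rank condition is to failing. For a rare disease under (4), the two Jacobians of Section 4.2 nearly commute, so large samples may be needed. Keane (1992) observed similar fragility in the parametric probit model. We have proved a rate of convergence only. Limit distributions, finite-sample performance and inference under weak identification remain to be studied.

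## Appendix

- Section A.1 derives the basic properties of the link and formula (3).
- Sections A.2–A.4 prove the identification results.
- Section A.5 proves the estimation result, and Section A.6 treats the regression models.

## A Proofs

### A.1 The link and the transition formula

Let $G(v)=\mathbb E[\max_k(v_k+\varepsilon_k)-\max_k\varepsilon_k]$. This function is convex, and $\nabla G=P$ because ties have probability zero. Hence $H$ is symmetric and, being nonsingular, positive definite. For $p$ in the open simplex and $v\ne0$,
$$\{G(tv)-t\,p\cdot v\}/t\ \longrightarrow\ \max_kv_k-p\cdot v>0\qquad(t\to\infty).$$
Thus $G(v)-p\cdot v$ attains a unique minimum. It follows that $P$ is a $C^1$ diffeomorphism onto the open simplex.

The matrix $(e_j^THe_k)_{0\le j,k\le K}$ is symmetric with zero row sums. Therefore
$$y^THy'=\sum_{0\le j<k\le K}w_{jk}(y_j-y_k)(y'_j-y'_k).\tag{A.1}$$

To prove (3), let $Y_u$ be the maximizing state at score $u$. State $j$ wins at both $v$ and $v+\beta$ exactly when $v_j+\varepsilon_j\ge v_k+\varepsilon_k+(\beta_k-\beta_j)^+$ for all $k$. This gives the diagonal.

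Let $B$ be a set of states, $d_B=\sum_{k\in B}e_k$, and $j\notin B$. For $k\in B$ and $t\downarrow0$,
$$\Pr(Y_u=j,\,Y_{u+td_B}=k)\le P_j(u)-P_j(u+te_k)=t\,w_{jk}(u)+o(t).$$
The sum of the left sides over $k\in B$ is $P_j(u)-P_j(u+td_B)=t\sum_{k\in B}w_{jk}(u)+o(t)$. So each left side equals $t\,w_{jk}(u)+o(t)$, uniformly on compact sets.

As $z$ decreases along the path, the states with $\beta_k>z$ rise at unit speed while the others stay fixed. The set of rising states only grows. Once a rising state leads, it therefore stays in the lead. The winner changes at most once, and a change from $j$ to $k$ requires $\beta_j\le z<\beta_k$. Summing the preceding expansion over fine partitions of the path gives (3). ∎

### A.2 Proof of Proposition 1

(a) Take $\gamma=0$. For $j\le k$, the values of $\varepsilon$ giving $(Y(0),Y(1))=(j,k)$ form a polyhedron. By (3) it has positive probability under a nondegenerate Gaussian law, so it has an interior point. Give that Gaussian law a sufficiently small weight. Supply the remaining mass of each cell with a smooth density compactly supported inside the corresponding polyhedron. The mixture produces the required table, and its Gaussian component makes $H$ positive definite.

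For (b) and (c), let $f$ be the density of $\varepsilon$. Given $\phi\in C_c^3(\mathbb R^2)$, define
$$\tilde f(-u)=f(-u)-\partial_1\partial_2(\partial_1+\partial_2)\phi(u).$$
This is a probability density when $\phi$ is supported in a fixed compact set and is small in $C^3$. State 1 wins at $v$ when $-\varepsilon=v-t(1,1)+t'e_2$ with $t,t'>0$. Integrating over $t'$ and then $t$ gives $\tilde P_1=P_1+\partial_1\phi$. By symmetry, $\tilde P=P+\nabla\phi$, and Assumption 2 holds for small $\phi$.

(b) Let $\kappa$ be a smooth compactly supported function equal to $1$ near $S+\beta$ and to $0$ near $S$. For a small vector $\zeta$, take $\phi=\kappa\,\{G(\cdot-\zeta)-G\}$. For $v\in S$ we get $\tilde P(v)=P(v)$ and $\tilde P(v+\beta+\zeta)=P(v+\beta)$. So $\beta+\zeta$ is the shift of an equivalent model.

(c) Put $v^*=v+(\beta_2-\beta_1)e_2$. Choose $\phi$ supported outside $S\cup(S+\beta)$, with $\partial_1\phi(v^*)\ne0$. The observed risks are unchanged. By (3), the switching cell at $v$ equals $P_1(v)-P_1(v^*)$, so it changes at $v$ and at nearby points. ∎

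### A.3 Proof of Theorem 1

**Step 1: the change of scores.** Put $\Psi=\tilde P^{-1}\circ P$, a $C^1$ diffeomorphism of $\mathbb R^K$. Equivalence gives $\Psi(\gamma(X)+a\beta)=\tilde\gamma(X)+a\tilde\beta$ almost surely, for $a=0,1$. By continuity,
$$\Psi(v+\beta)=\Psi(v)+\tilde\beta\qquad(v\in S).\tag{A.2}$$
The chain rule gives $D\Psi=\tilde H(\Psi)^{-1}H$. Hence $H\,D\Psi$ is symmetric, and $D\Psi$ has positive eigenvalues.

**Step 2: the derivative is scalar on $L$.** We may differentiate (A.2) in the interior of $S$. We first show that the boundary of $S$ causes no difficulty.

Call a finite set of consecutive integers containing $0$ a *window*. For a window $W$, let $F_W$ be the set of $u$ for which $\{u+m\beta:m\in W\}$ is a chain. This set is closed. Let $Z$ be the union of the sets $\partial S+m\beta$, $m\in\mathbb Z$.

For supports with irregular boundary, we take the density hypothesis to refer to rigid points outside $Z$. This loses nothing in Corollary 1, since the chains used there step only from interior points of $S$. If $u\notin Z$ is rigid, every step of its chain starts in the interior of $S$. Thus $D\Psi(u+m\beta)=D\Psi(u)$ for $m\in W$ whenever $u\in F_W$. The same holds for any chain whose steps start in the interior of $S$.

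By Step 1, $M=D\Psi(u)$ makes $HM$ symmetric along the whole chain, so it is scalar on $L$. Density and continuity give
$$D\Psi(u)y=c(u)y\qquad(u\in\Omega,\ y\in L),\tag{A.3}$$
with $c$ continuous and positive.

**Step 3: integration.** Fix $v\in S$ with $v,v+\beta\in\Omega$. The slice $\Omega\cap(v+L)$ is convex and contains $v+\beta$. By (A.3), $\Psi-\Psi(v)$ maps it into $L$.

Suppose $\dim L\ge2$. In linear coordinates on $L$, (A.3) reads $\partial_j\Psi_i=c\,\delta_{ij}$. On a small box, $\Psi_i$ therefore depends on $u_i$ alone, and $c=\Psi_1'(u_1)=\Psi_2'(u_2)$. So $c$ is locally constant, and hence constant on the slice. Thus $\Psi(u)=\Psi(v)+c(u-v)$ there, and (A.2) gives $\tilde\beta=c\beta$. When $L=\mathbb R^K$, this also proves (c).

If $\dim L=1$, then $\Psi(v+t\beta)=\Psi(v)+\beta\int_0^tc(v+t'\beta)\,dt'$ for $0\le t\le1$. Taking $t=1$ completes the proof of (a).

**Step 4: the table.** Let $v=\gamma(x)\in S$ have its path in $\Omega$. The path lies in $v+L$. By Step 3, $\Psi$ maps each of its segments onto the corresponding segment of the path of $\tilde\gamma(x)$ in the second model, with $d\tilde z=c(v(z))\,dz$.

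If the value $\beta_k$ is not repeated, then $e_k\in L$. From $\tilde H(\Psi)D\Psi=H$ and (A.3), we obtain
$$c(u)\,\tilde w_{jk}(\Psi(u))=w_{jk}(u)\qquad(j\ne k,\ u\in\Omega).$$
When at most one value is repeated, every pair with $\beta_j\ne\beta_k$ contains such a state. Changing variables in (3) shows that the off-diagonal cells agree. The row sums then give the diagonal. ∎

**The observable criterion.** Suppose $HM$ is symmetric at $v-\beta$, $v$ and $v+\beta$. Then $M^T$ commutes with both matrices $H(v\pm\beta)H(v)^{-1}$. It is diagonalizable over $\mathbb R$, because $M$ is self-adjoint for $H(v)$, and its eigenspaces are invariant under both matrices. If there is no proper common invariant subspace, $M$ is scalar. For $K=2$, a nonscalar $M^T$ would diagonalize both matrices, so they would commute.

### A.4 Proofs of Theorem 2 and Corollary 1

Under (4), $w_{jk}(v)=\mathbb E[\sigma_j(v+U)\sigma_k(v+U)]>0$. Each $\sigma_k$ is bounded and holomorphic on $\{\max_j|\operatorname{Im}v_j|<\pi/4\}$, so $P$ is real analytic. We use the fact that a real analytic function on a connected open set either vanishes identically or has a null zero set. The use of a moment condition to control a low-risk limit goes back to Elbers and Ridder (1982).

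**Part (a).** Write $\|y\|_m^2=y^TH(v+m\beta)y$, and suppose $M$ is self-adjoint for all these inner products. If $r$ is its spectral radius, then $\|My\|_m\le r\|y\|_m$ for every $m$.

Let $t$ be a state with the largest shift. For $m\ge0$,
$$e^{m(\beta_j-\beta_t)}\sigma_j(v+U)\le\sigma_j(v+m\beta+U)\le e^{m(\beta_j-\beta_t)}e^{v_j-v_t+U_j-U_t}.$$
By the moment condition, there are constants $C,C'>0$ such that
$$w_{jk}(v+m\beta)\le Ce^{m(\beta_j-\beta_t)}\quad(k\ne j),\qquad w_{jt}(v+m\beta)\ge C'e^{m(\beta_j-\beta_t)}\quad(j\ne t).$$
Fix $z$ strictly between two consecutive values among $\beta_0,\dots,\beta_K$. These bounds and (A.1) imply
$$\{y:\ \|y\|_m^2=O(e^{m(z-\beta_t)})\text{ as }m\to\infty\}=\{y:\ y_j=y_t\text{ whenever }\beta_j>z\}.$$
Indeed, the lower bound gives the inclusion from left to right. For $y$ on the right, every nonzero term in (A.1) involves a state with shift below $z$, so the upper bound gives the converse.

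The left side is invariant under $M$. Repeating the argument with $m\to-\infty$ shows that the vectors constant on $\{j:\beta_j<z\}$ also form an invariant subspace. The intersection of the two subspaces is spanned by $d_z=\sum_{k:\beta_k>z}e_k$. Hence $d_z$ is an eigenvector of $M$.

For two such cuts $z<z'$, (A.1) gives
$$d_z^TH(v)\,d_{z'}=\sum_{\beta_j<z,\ \beta_k>z'}w_{jk}(v)>0.$$
Eigenvectors with different eigenvalues would be orthogonal. So all the $d_z$ share one eigenvalue, and they span $L$.

**Part (b).** Let $\ell$ be the largest integer such that $H(v),\dots,H(v+(\ell-1)\beta)$ are linearly independent for some $v$. Then $\ell\le K(K+1)/2$, and by analyticity they are independent for almost every $v$.

Discard the exceptional set and its translates by integer multiples of $\beta$. For each remaining $v$, any $\ell$ consecutive terms of the sequence $H(v+m\beta)$ are independent, and any $\ell+1$ consecutive terms are dependent. Adjacent runs of $\ell$ terms therefore have the same span, so each run spans the whole sequence. Symmetry of $HM$ is a linear condition on $H$. If it holds on $\ell$ consecutive points, it holds for all $m$, and the argument of (a) applies.

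**Part (c).** Changing the reference state is a linear change of coordinates that preserves (4) and the form (A.1). We may therefore assume $0<\beta_1<\dots<\beta_K$.

Call $v$ *bad* if some nonscalar $M$ makes $HM$ symmetric at $v-\beta$, $v$ and $v+\beta$. This is the vanishing of certain analytic minors. So the bad set is null or is all of $\mathbb R^K$, and it suffices to exclude the second possibility.

We have $H_{kj}=\mathbb E[\sigma_k(\delta_{kj}-\sigma_j)]$ and $e^{-v_k}\sigma_k(v+U)\le e^{U_k}$. By dominated convergence,
$$\operatorname{diag}(e^{v_k}\mathbb Ee^{U_k})^{-1}H(v)\to I\qquad\text{as }\max_{k\ge1}v_k\to-\infty .$$
Consequently $J(v)=H(v)^{-1}H(v+\beta)\to\operatorname{diag}(e^{\beta_k})$.

For large $T$, the matrix $J(v)$ has simple eigenvalues on $V=\{\max_{k\ge1}v_k<-T\}$. For $B\subset\{1,\dots,K\}$, let $\Pi_B(v)$ be its spectral projection for the eigenvalues near $e^{\beta_k}$, $k\in B$. This projection is analytic on $V$ and converges to the coordinate projection $I_B$. We take $T$ large enough that it is uniformly close to $I_B$ on $V$. Note that $V-\beta\subset V$.

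Suppose $v\in V$ is bad. The corresponding $M$ commutes with $J(v)$ and $J(v-\beta)$, and so does a nontrivial spectral projection $\Pi$ of $M$. Since both spectra are simple, $\Pi=\Pi_B(v)=\Pi_{B'}(v-\beta)$ for nonempty proper subsets $B$ and $B'$. Closeness to the coordinate projections forces $B=B'$.

If every point were bad, one of the finitely many identities $\Pi_B(v)=\Pi_B(v-\beta)$ would hold on a set of positive measure, and hence throughout $V$. Iteration would give
$$\Pi_B(v)=\lim_{m\to\infty}\Pi_B(v-m\beta)=I_B.$$
But $\Pi_B(v)$ is a polynomial in $J(v)$, so it is self-adjoint for $H(v)$. Then $H_{jk}(v)=0$ for $k\in B$ and $j\in\{1,\dots,K\}\setminus B$. This contradicts $w_{jk}>0$. ∎

**Corollary 1.** Case (i) follows from Theorem 2(a). In case (ii), $\Psi$ is analytic, so (A.2) extends from an open set to $\mathbb R^K$. The proof of Theorem 1 then applies with $S$ replaced by $\mathbb R^K$. In case (iii), each $v\in\Omega$ lies on the chain $v-\beta,v,v+\beta$, whose steps start in the interior of $S$. Theorem 2(b) or (c) shows that this chain is rigid for almost every $v$. ∎

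### A.5 Proof of Theorem 3

In this section, write $\pi_a=\pi(a,\cdot)$ and
$$\delta=n^{-1}+\sum_{a=0,1}\big(\|\hat\pi_a-\pi_a\|_*+\|\hat\pi_a-\pi_a\|_{L^2}^2\big).$$
Steps 1–4 show that the errors are at most $C\delta$ whenever $\delta\le1$ and $\hat\pi$ takes values in $Q$. Constants do not depend on $n$ or $\hat h$. Test functions are supported in fixed compact sets, on which the constants may depend. Step 5 bounds $\delta$.

**Step 1: the residual.** For $h\in\mathcal H$, the matrix $D^2h(\pi_a(x))$ is bounded in $C^s$. Taylor's formula gives
$$\|\nabla h(\hat\pi_a)-\nabla h(\pi_a)\|_*\le C\delta.\tag{A.4}$$
The criterion (5) is thus at most $C\delta$ at $(G^*,\beta)$, and hence at $(\hat h,\hat\beta)$. Put
$$\Psi=\nabla\hat h\circ P,\qquad\Delta(v)=\Psi(v+\beta)-\Psi(v)-\hat\beta .$$
Another application of (A.4) gives $\|\Delta\circ\gamma\|_*\le C\delta$.

Let $F\subset\gamma(\mathcal X)$ be compact. Since $\gamma$ is a submersion, there is a nonnegative $\psi\in C_c^\infty(\mathcal X)$ such that the image of $\psi\,dx$ under $\gamma$ has a smooth density $g$ that is positive on $F$. For $\omega$ supported in $F$, testing $\Delta\circ\gamma$ against $\psi\cdot(\omega/g)\circ\gamma$ gives
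$$\Big|\int\omega\cdot\Delta\,dv\Big|\le C\delta\|\omega\|_{C^s}.\tag{A.5}$$

**Step 2: the trace-free part of $D\Psi$.** The matrix $H\,D\Psi=H\,D^2\hat h(P)\,H$ is symmetric. For $v\in\Omega$ and $|m|\le N$, the difference $D\Psi(v+m\beta)-D\Psi(v)$ is a signed sum of matrices $D\Delta(v+i\beta)$ with $-N\le i<N$. So the antisymmetric part of $H(v+m\beta)D\Psi(v)$ is a linear function of these matrices.

By Assumption 3(iii), the map sending $M$ to the antisymmetric parts of $H(v+m\beta)M$, $|m|\le N$, has exactly the scalar matrices as its kernel. On trace-free matrices it has a left inverse that is smooth in $v$. Hence
$$D\Psi(v)-\tfrac1K\operatorname{tr}D\Psi(v)\,I=\sum_{i=-N}^{N-1}\mathcal L_i(v)\big[D\Delta(v+i\beta)\big],$$
where the linear maps $\mathcal L_i(v)$ are smooth and depend only on the true model. Integration by parts and (A.5) give, for every trace-free matrix field $T$ compactly supported in $\Omega$,
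$$\Big|\int\sum_{i,j}T_{ij}\,\partial_j\Psi_i\,dv\Big|\le C\delta\|T\|_{C^{s+1}}.\tag{A.6}$$

**Step 3: recovering $\Psi$.** We use the solution of the divergence equation due to Bogovskii (1979). Fix $\vartheta\in C_c^\infty(\Omega)$ with integral one. If $f\in C_c^r(\Omega)$ has integral zero, then
$$\mathcal Bf(v)=\int f(v-y)\,y\int_1^\infty\vartheta(v+(t-1)y)\,t^{K-1}\,dt\,dy$$
has divergence $f$. It is supported in the convex hull of the supports of $f$ and $\vartheta$. On compact sets, the kernel and its $v$-derivatives are $O(|y|^{1-K})$, so $\|\mathcal Bf\|_{C^r}\le C\|f\|_{C^r}$.

Let $\phi\in C_c^{s+2}(\Omega;\mathbb R^K)$ satisfy $\int\phi=0$ and $\int\phi(v)\cdot v\,dv=0$. Let $\Theta$ be the matrix field with rows $\mathcal B\phi_i$. Then $\int\operatorname{tr}\Theta=-\int\phi\cdot v=0$. Put $\alpha=\mathcal B(\operatorname{tr}\Theta)$ and
$$T_{ij}=\Theta_{ij}+\frac{\partial_i\alpha_j-\delta_{ij}\operatorname{div}\alpha}{K-1}.$$
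The added term has divergence-free rows and trace $-\operatorname{tr}\Theta$. So $T$ is trace-free and $\sum_j\partial_jT_{ij}=\phi_i$. By (A.6), $|\int\phi\cdot\Psi|\le C\delta\|\phi\|_{C^{s+2}}$.

Now fix smooth test fields $\phi^{(0)},\dots,\phi^{(K)}$ dual to the functions $v,e_1,\dots,e_K$ on $\Omega$. Choose $c\in\mathbb R$ and $\mu\in\mathbb R^K$ so that $R(v)=\Psi(v)-cv-\mu$ integrates to zero against each of them. Subtracting a combination of these fields from an arbitrary $\phi$ enforces the two moment conditions and leaves $\int\phi\cdot R$ unchanged. Therefore, for every $\phi\in C_c^{s+2}(\Omega;\mathbb R^K)$,
$$\Big|\int\phi\cdot R\,dv\Big|\le C\delta\|\phi\|_{C^{s+2}}.\tag{A.7}$$

**Step 4: the estimators.** On $\Omega\cap(\Omega-\beta)$,
$$\hat\beta-c\beta=R(v+\beta)-R(v)-\Delta(v).$$
Integrate this against a fixed smooth density compactly supported in that set. By (A.5) and (A.7), $|\hat\beta-c\beta|\le C\delta$. The last coordinate gives $|1-c|\le C\delta$, and so $|\hat\beta-\beta|\le C\delta$.

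Fix $j$, and put $u=\sum_k(\beta_k-\beta_j)^+e_k$. Let $\hat u$ be the same expression with $\hat\beta$. For $x$ in the support of $\chi$, put $v=\gamma(x)$ and $p^*=P(v+u)$. Both $v$ and $v+u$ lie in a fixed compact subset of $\Omega$. The argument of $\hat P$ in the estimator is $\nabla\hat h(p^*)+\xi$, where $\xi=\xi_1+\xi_2+\xi_3$ and
$$\xi_1=\nabla\hat h(\hat\pi_0)-\nabla\hat h(\pi_0),\qquad\xi_2=\hat u-u,\qquad\xi_3=\Psi(v)+u-\Psi(v+u).$$

The map $\hat P$ is $\Lambda$-Lipschitz, and $p^*$ stays a fixed distance from the boundary of $Q$. Thus $\hat P$ inverts $\nabla\hat h$ on a ball of fixed radius around $\nabla\hat h(p^*)$. Taylor's formula inside this ball, and the Lipschitz bound outside it, give
$$\big|\hat P(\nabla\hat h(p^*)+\xi)-p^*-D^2\hat h(p^*)^{-1}\xi\big|\le C|\xi|^2 .$$

We integrate this expansion against $\chi$. The matrix $D^2\hat h(p^*)^{-1}$ is bounded in $C^{s+2}$ as a function of $v$. The image of $\chi\,dx$ under $\gamma$ has a smooth density $g_\chi$. The three linear terms are then $O(\delta)$:

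- for $\xi_1$, by (A.4);
- for $\xi_2$, by the bound on $\hat\beta$;
- for $\xi_3=(1-c)u+R(v)-R(v+u)$, by (A.7).

For the quadratic term, $\int\chi(|\xi_1|^2+|\xi_2|^2)\le C\delta$ directly. The function $\xi_3$ is bounded in $C^{s+2}$, so $g_\chi\xi_3$ and its translate by $u$ are admissible test functions in (A.7). This gives $\int g_\chi|\xi_3|^2\,dv\le C\delta$. Hence $|\hat q^\chi_{jj}-q^\chi_{jj}|\le C\delta$.

The estimated margins have error at most $C\delta$ by the definition of $\|\cdot\|_*$. For $K=2$, the solution of (6) is a Lipschitz function of the margins and the diagonal. The denominators of the switching probabilities and of (1) are positive, because the diagonal cells in (3) are positive. All these estimators therefore have error $O(\delta)$ as $\delta\to0$.

**Step 5: the first stage.** It remains to show that $\delta=O_p(n^{-1/2})$ and that $\hat\pi$ takes values in $Q$ with probability tending to one. This is a plug-in property of the kind studied by Bickel and Ritov (2003).

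Let $\tau\asymp n^{-1/(2s)}$ be the side of a cube. There are $O(n^{1/2})$ cubes, and each has an expected count of order $n\tau^s\asymp n^{1/2}$ in each exposure group. Rescale the polynomial basis to each cube and divide each Gram matrix by $n\tau^s$. By Bernstein's inequality and a union bound, all these matrices have eigenvalues bounded above and away from zero with probability tending to one. Condition on such a design.

Then $\hat\pi_a(x)$ is a weighted sum of $O(n\tau^s)$ outcomes from the cube containing $x$. The weights are $O(1/(n\tau^s))$ and reproduce polynomials of degree $s-1$. The bias is thus uniformly $O(\tau^s)=O(n^{-1/2})$. Each coordinate $\Xi$ of the centered part satisfies
$$\mathbb E\|\Xi\|_{L^2}^2\le\frac{C}{n\tau^s}=O(n^{-1/2}),\qquad\mathbb E\Big|\int\Xi\,\phi\Big|^2\le\frac Cn\|\phi\|_{L^2}^2 .$$
The second bound follows by applying the Cauchy–Schwarz inequality within each cube.

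Let $\Xi_\nu$, $\nu\in\mathbb Z^s$, be the Fourier coefficients of $\Xi$. Then
$$\|\Xi\|_*^2\le C\sum_\nu(1+|\nu|)^{-2s}|\Xi_\nu|^2,$$
and the right side has expectation $O(1/n)$. Hence $\delta=O_p(n^{-1/2})$. Finally, Hoeffding's inequality for the regression coefficients and a union bound give $\sup|\Xi|=o_p(1)$. So $\hat\pi$ takes values in $Q$ with probability tending to one. ∎

### A.6 Proof of Proposition 2

(a) By Corollary 1, it suffices to compute the table for the link $\sigma$ and shift $(b_1,b_2)$. Formula (3) gives $q_{10}=q_{21}=0$ and
$$q_{11}(x)=\sigma_1\big(\gamma(x)+(b_2-b_1)e_2\big)=\frac{\pi_1(0,x)}{1+(\rho-1)\pi_2(0,x)}.$$
Since $\lambda_1(x)=1-q_{11}(x)/\pi_1(0,x)$, this proves (7).

(b) On $P^{-1}(O)$, the matrix $H(v+\beta)=D\Phi(P(v))H(v)$ is symmetric. Hence $(\Phi_1'-\Phi_2')w_{12}=0$, and by continuity $w_{12}=0$ throughout $P^{-1}(O)$.

Assume $\beta_1\le\beta_2$, the other case being symmetric, and let $v=\gamma(x)$. By (3), $q_{21}(x)=0$ and
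$$q_{12}(x)=P_1(v)-P_1\big(v+(\beta_2-\beta_1)e_2\big).$$
For $0\le t\le\beta_2-\beta_1$, the risk $P_2(v+te_2)$ lies between $\pi_2(0,x)$ and $\pi_2(1,x)$, because state 2 rises along the whole path. As long as $P(v+te_2)\in O$, the derivative of $P_1(v+te_2)$ is $-w_{12}=0$. The curve $P(v+te_2)$ is therefore confined to an edge of the rectangle, which is a compact subset of $O$, and it cannot leave $O$. Thus $P_1$ is constant on this segment and $q_{12}(x)=0$. ∎
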